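\documentclass[letterpaper, 10 pt]{ieeeconf}

\usepackage{amsfonts,amsmath,amssymb,cite}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf A Short Proof of Averaged Tracking for a Direct Coupling Coherent Quantum Observer with an Oscillatory Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A short proof is given of Petersen's tracking theorem, which concerns a particular closed two mode oscillatory quantum plant and a directly coupled single mode observer. The theorem states that, for a suitable gain and averaging time, a moving average of the observer output follows the plant output with error coefficients that are uniformly as small as desired. The proof averages over exactly one period of the estimation error, which cancels that error. What remains is bounded by comparing a chord with an arc. Explicit values of the gain and the averaging time result.
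\end{abstract}

\section{Introduction}

Coherent quantum observers have been studied for both open and closed linear quantum plants; e.g., see \cite{MJP,P14,PH,P17,VP}. Such an observer is a second quantum system whose variables are made to follow chosen plant variables, without any measurement being performed. The problem belongs to the theory of coherent feedback control; e.g., see \cite{JNP,ZJ}.

In \cite{MJP}, the observer is driven by an output field of the plant. In the papers \cite{P14,PH}, the two systems instead interact directly through a Hamiltonian. The combined system is then closed and cannot be asymptotically stable, so a constant plant variable is recovered as a long term time average. The paper \cite{VP} treats direct coupling under a discounted mean square criterion.

The closest work to this paper is that of Petersen \cite{P17}, who extended \cite{P14} to a two mode plant with a sinusoidal output. Theorem 1 of \cite{P17} states that a moving average of the observer output can be made to track this signal to any prescribed accuracy. Its proof, the only one of which we are aware, evaluates two averaging errors in closed form by means of matrix exponentials and inverses. This gives two lemmas, one for a short averaging time and one for a large gain at a fixed averaging time, which are then combined.

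In this paper, we prove the same theorem for the same plant and observer by tying the averaging time to the gain. The estimation error is a pure sinusoid, and we average over one period of it. One of the two errors is then identically zero, and the other is bounded in one line. No average has to be evaluated in closed form, and neither lemma is used.

The observer and its error equation are due to \cite{P17}, and we rederive the equation for completeness. The reason that the plant output is undisturbed is closely related to the quantum-mechanics-free subsystems of Tsang and Caves \cite{TC}. Removing a sinusoid by averaging over its period is a classical device in signal processing, used for instance in phase-locked loops \cite{GRG}. Our contribution is the observation that this device removes almost all of the calculation from the proof.

\section{Quantum Systems}

We use the standard model of a closed linear quantum system; e.g., see \cite{JNP,ZJ}. A vector $x$ of observables satisfies $[x_j(0),x_k(0)]=2i\Theta_{jk}$, where
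\[
\Theta=\diag(J,\ldots,J),\qquad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
A Hamiltonian $\frac12x^\top Rx$, with $R$ real and symmetric, generates the dynamics $\dot x=2\Theta Rx$. Each variable at time $t$ is therefore a real linear combination of the initial observables. All derivatives and integrals below act on the coefficients of these combinations.

\medskip\noindent
{\bf Quantum Plant}

The plant of \cite{P17} has two modes $x_{p1}$, $x_{p2}$, each with two components. Its Hamiltonian matrix and output are
\begin{equation}
\label{plant}
R_p=\frac{\omega_p}{2}\begin{bmatrix}0&-J\\J&0\end{bmatrix},\qquad
z_p=C_{p1}x_{p1},
\end{equation}
where $\omega_p>0$ and $C_{p1}\in\mathbb{R}^{1\times2}$ are arbitrary. We also write $\tilde z_p=C_{p1}x_{p2}$.

\medskip\noindent
{\bf Quantum Observer}

The observer of \cite{P17} has one mode $x_o=[x_{o1}\;\,x_{o2}]^\top$ and output $z_o=x_{o1}$. For a gain $\mu>0$, its Hamiltonian matrix and coupling matrix are
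\begin{equation}
\label{observer}
R_o=\begin{bmatrix}\mu+\frac{\omega_p}{2}&0\\0&\frac{\omega_p}{2}\end{bmatrix},\quad
R_c=\begin{bmatrix}C_{p1}^\top\\0\end{bmatrix}\begin{bmatrix}-\mu&0\end{bmatrix},
\end{equation}
with $R_c\in\mathbb{R}^{4\times2}$. The coupled system has the Hamiltonian matrix $R=\left[\begin{smallmatrix}R_p&R_c\\R_c^\top&R_o\end{smallmatrix}\right]$. Since $J^2=-I$, the equation $\dot x=2\Theta Rx$ reads
\begin{equation}
\label{dynamics}
\begin{aligned}
\dot x_{p1}&=\omega_px_{p2}-2\mu JC_{p1}^\top z_o;\\
\dot x_{p2}&=-\omega_px_{p1};\\
\dot x_{o1}&=\omega_px_{o2};\\
\dot x_{o2}&=-\omega_px_{o1}-2\mu(z_o-z_p).
\end{aligned}
\end{equation}
The estimation errors are $e_1=z_o-z_p$ and $e_2=x_{o2}-\tilde z_p$.

\section{Tuning the Direct Coupling Coherent Quantum Observer}

We first show that $z_p$ and $e_1$ are sinusoids. Multiply the first two equations in (\ref{dynamics}) on the left by $C_{p1}$. Since $C_{p1}JC_{p1}^\top=0$, the coupling term drops out and the plant output is undisturbed:
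\[
\dot z_p=\omega_p\tilde z_p,\qquad \dot{\tilde z}_p=-\omega_pz_p.
\]
Subtracting these from the last two equations in (\ref{dynamics}) gives
\[
\dot e_1=\omega_pe_2,\qquad \dot e_2=-(\omega_p+2\mu)e_1.
\]
Hence, with $\omega_o=\sqrt{\omega_p(\omega_p+2\mu)}$,
\begin{align*}
z_p(t)&=u(t)\begin{bmatrix}z_p(0)\\\tilde z_p(0)\end{bmatrix},&
u(t)&=\begin{bmatrix}\cos\omega_pt&\sin\omega_pt\end{bmatrix};\\
e_1(t)&=v(t)\begin{bmatrix}e_1(0)\\e_2(0)\end{bmatrix},&
v(t)&=\begin{bmatrix}\cos\omega_ot&\frac{\omega_p}{\omega_o}\sin\omega_ot\end{bmatrix}.
\end{align*}
Averaging $z_o=e_1+z_p$ now yields, for $t\geq T>0$,
\begin{equation}
\label{split}
\begin{aligned}
\frac1T\int_{t-T}^tz_o(\tau)d\tau-z_p(t)
={}&g_1(t)e_1(0)+g_2(t)e_2(0)\\
&+h_1(t)z_p(0)+h_2(t)\tilde z_p(0),
\end{aligned}
\end{equation}
where $g=[g_1\;\,g_2]$ and $h=[h_1\;\,h_2]$ are given by
\[
g(t)=\frac1T\int_{t-T}^tv(\tau)d\tau,\quad
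h(t)=\frac1T\int_{t-T}^t\big(u(\tau)-u(t)\big)d\tau.
\]
These are the coefficient functions of \cite{P17}.

The point $u(t)$ moves on the unit circle with speed $\omega_p$, and a chord is no longer than its arc. Thus, in the Euclidean norm,
\begin{equation}
\label{hbound}
\|h(t)\|\leq\frac1T\int_{t-T}^t\omega_p(t-\tau)d\tau=\frac{\omega_pT}{2}.
\end{equation}

Now choose $T=2\pi/\omega_o$. Then $g(t)$ is the average of a sinusoid over a full period, so $g(t)=0$. Therefore
\begin{equation}
\label{total}
\|g(t)\|^2+\|h(t)\|^2\leq\frac{\pi^2\omega_p^2}{\omega_o^2}<\frac{5\omega_p}{\mu},
\end{equation}
because $\pi^2<10$ and $\omega_o^2>2\mu\omega_p$. Taking $\mu=5\omega_p/\epsilon$ completes the proof of the following theorem, which is Theorem 1 of \cite{P17} with explicit parameters.

\begin{theorem}
\label{T1}
Let the plant (\ref{plant}) be coupled to the observer (\ref{observer}), and let $\epsilon>0$. There exist $T>0$ and $\mu>0$ such that, for all $t\geq T$,
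\begin{align*}
&\frac1T\int_{t-T}^tz_o(\tau)d\tau-z_p(t)\\
&=g_1(t)e_1(0)+g_2(t)e_2(0)+h_1(t)z_p(0)+h_2(t)\tilde z_p(0)\\
&=g_1(t)x_{o1}(0)+g_2(t)x_{o2}(0)\\
&\quad+\big(h_1(t)-g_1(t)\big)z_p(0)+\big(h_2(t)-g_2(t)\big)\tilde z_p(0)
\end{align*}
and
\[
g_1(t)^2+g_2(t)^2+h_1(t)^2+h_2(t)^2\leq\epsilon.
\]
One may take $\mu=5\omega_p/\epsilon$ and $T=2\pi/\sqrt{\omega_p(\omega_p+2\mu)}$, in which case $g_1\equiv g_2\equiv0$.
\end{theorem}

Here the first equality is (\ref{split}), and the second only substitutes the definitions of $e_1$ and $e_2$. For the stated parameters, the averaged output does not depend on the initial observer variables at all once $t\geq T$.

\medskip\noindent
{\it Remark.}
Although Theorem \ref{T1} does not require it, the same idea covers every $T>0$ and $\mu>0$. Whole periods contribute nothing to the integral of $v$. Removing the whole number of periods nearest to $T$ leaves an integral over an interval of length at most $\pi/\omega_o$. Since $\omega_o>\omega_p$, we have $\|v\|\leq1$, and so
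\[
\|g(t)\|\leq\frac{\pi}{\omega_oT}.
\]
This bound and (\ref{hbound}) imply Lemmas 1 and 2 of \cite{P17}, respectively. They also show that the error bound in Theorem \ref{T1} holds whenever $T\leq\sqrt{2\epsilon}/\omega_p$ and $\mu\geq\pi^2/(\epsilon\omega_pT^2)$. Thus exact tuning is not needed if the gain is large enough.

\section{Illustrative Example}

We return to the example of \cite{P17}, in which $\omega_p=1$ and $C_{p1}=[1\;\,0]$. The three gains simulated there are exactly those which Theorem \ref{T1} prescribes for $\epsilon=1$, $10^{-2}$ and $10^{-4}$. The table lists the corresponding averaging times and the first bound in (\ref{total}), rounded to four significant figures.
\[
\begin{array}{c|c|c|c}
\epsilon&\mu&T=2\pi/\omega_o&\pi^2/\omega_o^2\\\hline
1&5&1.894&0.8972\\
10^{-2}&500&0.1986&9.860\times10^{-3}\\
10^{-4}&50000&0.01987&9.870\times10^{-5}
\end{array}
\]

We can also fix the averaging time $T=0.1$ used in \cite{P17} and solve $\omega_oT=2\pi$ for the gain. This gives $\mu=(400\pi^2-1)/2\approx1973.4$, for which $g\equiv0$ and $\|h(t)\|^2\leq0.0025$ by (\ref{hbound}). Since $h$ does not depend on $\mu$, no other gain gives a smaller value of $\|g(t)\|^2+\|h(t)\|^2$ for this averaging time.

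\section{Conclusions}

We have reproved the tracking theorem of \cite{P17} for its two mode plant and single mode observer, using two elementary facts: a sinusoid has zero mean over a period, and a chord is no longer than its arc. The first cancels the estimation error, and the second bounds the lag caused by averaging. Raising the gain shortens the period, and hence the lag, so that a gain of $5\omega_p/\epsilon$ with an averaging time of one period achieves the tolerance $\epsilon$.

\end{document}
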